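# A Single Run Optimizes the First-Order Flatness Objective at the Minimax Rate for Every Radius and Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient norm Aware Minimization (GAM) penalizes the largest gradient norm in a ball of radius $\rho$, with weight $\lambda=\alpha\rho$. Its convergence theorem gives the rate $\log T/\sqrt T$, but it concerns an approximate gradient and requires the penalty to vanish. We determine the optimal rate for the exact objective with a fixed penalty, for losses with a Lipschitz Hessian. With $T$ stochastic gradients and Hessian-vector products, the minimax squared stationarity error in high dimension is of order
$$T^{-2/3}+\lambda T^{-1/2}+\min\{\lambda^2,\lambda\rho^2\}.$$
One run of an algorithm that knows neither $\alpha$ nor $\rho$ attains this rate for all their values, with no logarithmic or dimension factor. For a constant weight and a small radius, this improves the $T^{-2/5}$ rate of stochastic prox-linear methods to $T^{-1/2}$. When the penalty is added to an arbitrary smooth oracle loss, we show that the minimax rate is $T^{-1/2}+(\lambda^2/T)^{2/5}+\min\{\lambda^2,\lambda\rho^2\}$. The lower bounds hold for all randomized algorithms.

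## 1. Introduction

Sharpness-aware minimization (SAM) [2] and related methods train a model to behave well throughout a neighborhood of its parameters. Zhang, Xu, Yu, Zou and Cui [1] measure this behavior by the first-order flatness of the training loss $\hat L$ and propose the objective
$$L^{\rm overall}(\theta)=L^{\rm oracle}(\theta)+\alpha\rho\max_{\|u\|\le\rho}\|\nabla\hat L(\theta+u)\|.$$
Here $L^{\rm oracle}$ is $\hat L$ itself or another smooth loss. Their main theorem [1, Theorem 4.4] states that GAM with radius $\rho_t=\rho_0/\sqrt t$ reduces the mean squared norm of an approximate gradient of this objective to $O(\log T/\sqrt T)$.

Under that schedule the penalty contributes only $O(1/t)$ to the squared gradient norm. An algorithm that ignores flatness therefore meets the same guarantee. The theorem leaves open how fast the objective can be optimized when the penalty is large enough to matter.

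There are two difficulties in that regime. The penalty is a nonsmooth function of an expectation, so its minibatch gradients are biased. It also contains a nonconcave maximization. We determine the cost of both. Our contributions are the following, with $\lambda=\alpha\rho$.

- We show that a regularized Gauss–Newton step on the gradient norm gives a nearly stationary point of the first-order flatness at all small radii at once.
- For $L^{\rm oracle}=\hat L$, we use this to attain the rate $T^{-2/3}+\lambda T^{-1/2}+\min\{\lambda^2,\lambda\rho^2\}$ with a single output for all $(\alpha,\rho)$.
- For a general oracle loss, we attain $T^{-1/2}+(\lambda^2/T)^{2/5}+\min\{\lambda^2,\lambda\rho^2\}$, up to a lower-order term. All Hessian-vector products used in subproblems are counted.
- We prove matching lower bounds for every term of both rates.

## 2. Related Works

**Convergence of flatness-aware methods.** Si and Yun [4] show that SAM with a constant radius has a squared-gradient floor of order $\rho^2$. Later analyses remove the floor by shrinking or clipping the perturbation [5, 6]. These results concern stationarity of the unpenalized loss. Ostrovskii, Barazandeh and Razaviyayn [7] study exact max-functions over small domains through Taylor surrogates and show when the surrogates fail. Our local model follows their idea, while our lower bounds apply to every algorithm. The limit $\rho\to0$ at fixed $\lambda$ is the gradient norm penalty of [3].

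**Stochastic nonconvex and composite optimization.** For smooth losses, SGD attains squared gradient norm $O(T^{-1/2})$ [8], and Hessian-vector products improve this to $O(T^{-2/3})$ [9]. For $L^{\rm overall}$ these bounds acquire an extra term $\lambda^2$. At $\rho=0$ the objective is a convex function of a smooth expectation. The best published rate we know for that class is $T^{-2/5}$, due to Zhang and Xiao [12] and Tran-Dinh, Pham and Nguyen [13]. It does not count the cost of subproblems, and passing to $\rho=0$ changes our objective by up to $\lambda\rho$.

**Borrowed tools.** We use the stationarity measure of Davis and Drusvyatskiy [11], the modified Gauss–Newton step of Nesterov [14], and the gradient estimator of [9]. The outer loop for general oracle losses follows [12, 13]. Making a trust-region adversary concave with one eigenvalue computation, and then applying online learning, follows Ho-Nguyen and Kılınç-Karzan [15]. Our chain lower bounds adapt the probabilistic zero-chains of [10]. The terms $T^{-1/2}$ and $T^{-2/3}$, which do not involve the penalty, are those of [8, 9, 10].

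## 3. Preliminaries

**Notations.** Norms are Euclidean or operator norms, $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $\Pi$ denotes projection. The symbols $C$, $c$ and $\lesssim$ refer to absolute constants. Write $F=L^{\rm oracle}$, $L=\hat L$, and
$$h_\rho(\theta)=\max_{\|u\|\le\rho}\|\nabla L(\theta+u)\|,\qquad \Phi=F+\lambda h_\rho=L^{\rm overall}.$$
Throughout, $\lambda,\rho\in(0,1]$. The upper bounds also allow $\rho=0$.

**Assumption 3.1.** The maps $\nabla F$, $\nabla L$ and $\nabla^2L$ are 1-Lipschitz, $F(0)-\inf F\le1$, and $\|\nabla L(0)\|\le2$. A query at $\theta$ draws fresh unbiased estimates of $\nabla F(\theta)$, $\nabla L(\theta)$ and $\nabla^2L(\theta)$. The gradient estimates have variance at most 1. The Hessian estimate $\hat H(\theta)$ is symmetric with $\mathbb E\|\hat H(\theta)\|^2\le1$. The query returns the gradient estimates and one product $\hat H(\theta)v$ for a chosen $v$.

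Other constants reduce to these by dividing both losses by a common factor. Compared with [1], we drop boundedness of the oracle loss and of the stochastic gradients. We add unbiased Hessian estimates, which minibatches provide, and a Lipschitz Hessian. Section 4.3 explains why the latter is needed.

### 3.1. Stationarity of the Exact Objective

Since $\Phi$ is nonsmooth, we use the gradient of its Moreau envelope [11].

**Definition 3.1.** Let $\theta^+=\arg\min_{z}\{\Phi(z)+2\|z-\theta\|^2\}$ and $S(\theta)=4\|\theta-\theta^+\|$.

**Lemma 3.1.** *The function $\Phi+\|\cdot\|^2$ is convex and $S$ is 12-Lipschitz. Moreover:*

*(a) $\Phi$ has a subgradient of norm $S(\theta)$ at $\theta^+$. Hence $\Phi(\theta^++x)\ge\Phi(\theta^+)-S(\theta)\|x\|-\|x\|^2$ for all $x$.*

*(b) For $A\ge1$, $\ \inf_x\{\Phi(\theta+x)+A\|x\|^2\}\le\Phi(\theta)-S(\theta)^2/(64A)$.*

*(c) If $\nabla L$ is $\beta$-Lipschitz, then $\big|S(\theta)-\|\nabla F(\theta)\|\big|\le S(\theta)/4+\lambda\beta$.*

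The approximate gradient used in [1] is within $\lambda$ of $\nabla F$. By (c), its norm and $S$ agree up to constant factors and an additive $O(\lambda)$.

## 4. First-order Flatness and Optimal Rates

Section 4.1 gives a local model of the penalty and a solver for it. Section 4.2 relates the penalty to the plain gradient norm. Section 4.3 presents the algorithms and the main theorems. Proofs are in Appendix B.

### 4.1. A Local Model of First-order Flatness

For $H=\nabla^2L(\theta)$, let $m_H(v)=\max_{w\in\mathbb B}\|v+\rho Hw\|$. Taylor's theorem gives, for all $g$ and $x$,
$$|h_\rho(\theta+x)-m_H(g+Hx)|\le\|g-\nabla L(\theta)\|+\|x\|^2+\rho^2.\tag{1}$$
Given estimates $f$ of $\nabla F(\theta)$, $g$ of $\nabla L(\theta)$ and $\Lambda\in[0,1]$ of $\|H\|$, Algorithm 1 approximately minimizes
$$J(x)=\langle f,x\rangle+\lambda m_H(g+Hx)+5\|x\|^2.$$

> **Algorithm 1:** $\mathrm{Step}(\theta,f,g,\lambda,\rho,\Lambda,n,\tau)$
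>
> Let $\mathcal C=\{(a,b):a,b\ge0,\ ab\ge\rho^2\Lambda^2\}$. Set $x'=y'=w'=0$ and $(a',b')=(\|g\|,0)$. For $t=1,\dots,n$:
>
> 1. Set $x_t=(\tau nx'-f)/(\tau n+10)$ and $(a_t,b_t)=\Pi_{\mathcal C}(a',b')$.
> 2. Set $y_t=\Pi_{\mathbb B}\big(\frac{y'+\tau g}{1+\tau a_t}\big)$ and $w_t=\Pi_{\mathbb B}\big(\frac{w'}{1+\tau b_t}\big)$.
> 3. Query estimates $p_t$ of $Hy_t$ and $p_t'$ of $H(x_t+\rho w_t)$.
> 4. Set $x'=x_t-\lambda p_t/(\tau n)$, $\ y'=y_t+\tau p_t'$, $\ w'=w_t+\tau\rho p_t$, and $(a',b')=(a_t,b_t)-(1-\|y_t\|^2,\,1-\|w_t\|^2)/(2\tau n)$.
>
> Return $\bar x=\frac1n\sum_tx_t$.

**Lemma 4.1.** *Let $\tau\in(0,1]$ and $\delta=|\Lambda-\|H\||$. For every fixed $x$,*
$$\mathbb EJ(\bar x)\le J(x)+2\tau\big(\|x\|^2+\mathbb E\|\bar x\|^2\big)+\frac3{\tau n}+12\lambda\rho^2+5\lambda\rho\delta.$$

**Lemma 4.2.** *With $O(n)$ queries one can compute $\Lambda\in[0,1]$ such that $(\mathbb E|\Lambda-\|H\||)^2\lesssim\log^3(2dn)/n$.*

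### 4.2. Comparison with the Gradient Norm

When $F=L$, the maximization over the ball need not be carried out.

**Proposition 4.3.** *Let $F=L$. Fix $\theta$ and $g$, and put $e=g-\nabla L(\theta)$, $H=\nabla^2L(\theta)$, and $x^*=\arg\min_x\{\|g+Hx\|+5\|x\|^2\}$. Then for all $\lambda$ and $\rho$,*
$$S(\theta+x^*)^2\lesssim\|g\|^2+\|e\|^2+\lambda\big(\|e\|+\|x^*\|^2\big)+\min\{\lambda^2,\lambda\rho^2\}.$$

The point $\theta+x^*$ depends on neither $\lambda$ nor $\rho$. Although $h_\rho$ and $h_0$ can differ by $\rho$, the radius enters the bound only through $\rho^2$.

### 4.3. Minimizing the Exact Objective

**Gradient tracking.** Following [9], let $D_n(\theta,x)=\frac1n\sum_{i=1}^n\hat H(\theta+s_ix)x$, with independent $s_i$ uniform on $[0,1]$. Its mean is $\nabla L(\theta+x)-\nabla L(\theta)$ and its variance is at most $\|x\|^2/n$.

Along iterates $\theta_{k+1}=\theta_k+x_k$, the *$(q,n)$-tracker* takes $g_k$ to be the mean of $qn$ fresh estimates of $\nabla L(\theta_k)$ when $q$ divides $k$. Otherwise it takes $g_k=g_{k-1}+D_n(\theta_{k-1},x_{k-1})$. Between resets, $e_k=g_k-\nabla L(\theta_k)$ is a martingale, so
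$$\frac1K\sum_{k<K}\mathbb E\|e_k\|^2\le\frac1{qn}+\frac qn\cdot\frac1K\sum_{k<K}\mathbb E\|x_k\|^2.\tag{2}$$

Algorithm 2 treats the case $F=L$. Its first phase, essentially the method of [9], makes the gradient small. The second phase then travels a short distance, so one accurate gradient estimate suffices for all of it. This is the source of the gain over $T^{-2/5}$.

> **Algorithm 2:** Radius-free flatness minimization
>
> 1. Let $q=\lceil T^{2/3}\rceil$ and $\eta=1/(2\sqrt q)$. From $0$, take $T$ gradient steps of size $\eta$ using the $(q,1)$-tracker. Let $\theta_0$ be the starting point of a uniformly random step.
> 2. Let $K=\lceil T^{1/6}\rceil$ and $n=K^5$. Let $g_0$ be the mean of $K^6$ fresh gradient estimates at $\theta_0$.
> 3. For $k=0,\dots,K-1$, compute $x_k=\mathrm{Step}(\theta_k,0,g_k,1,0,0,n,1/K)$ and $\tilde g_k=g_k+D_n(\theta_k,x_k)$. If $\|\tilde g_k\|\le\|g_k\|$, set $(\theta_{k+1},g_{k+1})=(\theta_k+x_k,\tilde g_k)$. Otherwise set $(\theta_{k+1},g_{k+1})=(\theta_k,g_k)$.
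> 4. Return $\hat\theta=\theta_j+x_j$ for $j$ uniform in $\{0,\dots,K-1\}$.

**Convergence analysis.** Our main result shows that this algorithm is optimal for every choice of the penalty.

**Theorem 4.4.** *Let $\mathcal R=T^{-2/3}+\lambda T^{-1/2}+\min\{\lambda^2,\lambda\rho^2\}$, and consider instances of Assumption 3.1 with $F=L$.*

*(i) Algorithm 2 uses $O(T)$ queries, and $\mathbb ES(\hat\theta)^2\le C\mathcal R$ for all $\lambda,\rho$ and in every dimension.*

*(ii) Fix $\lambda,\rho,T$ and $d\ge C\sqrt T\log(2T)$. Every randomized algorithm with $T$ queries has $\mathbb ES(\hat\theta)^2\ge c\mathcal R$ on some instance.*

For a general oracle loss we minimize the full model $J$.

> **Algorithm 3:** Flatness minimization with an oracle loss
>
> If $\lambda<\rho^2$, run SGD on $F$. Otherwise:
>
> 1. Let $\epsilon=\max\{T^{-1/4},(\lambda^2/T)^{1/5}\}$, $K=\lceil\epsilon^{-2}\rceil$, $q=\lceil\epsilon^{-1}\rceil$, $n=\lceil T\epsilon^2\rceil$ and $\theta_0=0$.
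> 2. For $k=0,\dots,K-1$, obtain $g_k$ from the $(q,n)$-tracker, $f_k$ as the mean of $n$ estimates of $\nabla F(\theta_k)$, and $\Lambda_k$ from Lemma 4.2. Set $x_k=\mathrm{Step}(\theta_k,f_k,g_k,\lambda,\rho,\Lambda_k,n,1)$ and $\theta_{k+1}=\theta_k+x_k$.
> 3. Return $\hat\theta=\theta_j$ for $j$ uniform in $\{0,\dots,K-1\}$.

**Theorem 4.5.** *Let $\mathcal R'=T^{-1/2}+(\lambda^2/T)^{2/5}+\min\{\lambda^2,\lambda\rho^2\}$, and consider all instances of Assumption 3.1.*

*(i) Algorithm 3 uses $O(T)$ queries, and $\mathbb ES(\hat\theta)^2\le C\big(\mathcal R'+T^{-3/5}\log^3(2dT)\big)$.*

*(ii) Fix $\lambda,\rho,T$ and $d\ge C\sqrt T\log(2T)$. Every randomized algorithm with $T$ queries has $\mathbb ES(\hat\theta)^2\ge c\mathcal R'$ on some instance.*

The logarithmic term is $O(T^{-1/2})$ whenever $\log d\lesssim T^{1/30}$. Both lower bounds hold even if a query returns the whole matrix $\hat H$.

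*Remark (comparison with [1]).* For fixed $\alpha$, the two rates are $T^{-2/3}+\rho^3$ and $T^{-1/2}+\rho^3$. The error $T^{-1/2}$ is thus reached for the exact objective with radius up to $T^{-1/6}$, whereas the schedule of [1] ends at radius $T^{-1/2}$. For $F=L$, the error $T^{-2/3}$ is reached with radius up to $T^{-2/9}$. For $\lambda=1$ and $\rho\le T^{-1/4}$, the rates are $T^{-1/2}$ and $T^{-2/5}$.

*Remark (the Hessian assumption).* Suppose $\alpha\le1$ and only the smoothness assumed in [1] is available. Proposition B.1 with $\kappa=1/\lambda$ then gives a floor of order $\lambda^2$ unless the number of queries is exponential in $d$. Ignoring the penalty already achieves that floor.

*Remark (the GAM update).* Take $F=L=\theta^2/2$ with sample gradients $\theta-\xi$, where $\xi=1$ with probability $1/3$ and $\xi=-1/2$ otherwise. With batch size one and exact normalization, the mean GAM direction on $(-1/2,1)$ is $\theta+\lambda/3$. It vanishes at $-\lambda/3$, where $S\ge\lambda$. This bias is why we change the algorithm.

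## 5. Discussions

We have determined the minimax stationarity rate of the first-order flatness objective jointly in the budget, the radius and the weight. Penalizing the flatness of the loss being minimized is strictly easier than adding the penalty to an arbitrary loss, and it requires no knowledge of the penalty parameters.

Several questions remain. The rates concern stationarity and do not say which stationary point is selected or how it generalizes. We have not optimized the dependence on the individual smoothness and noise constants. The algorithms have not been tested on neural networks.

## A. Omitted Details in Section 4

### A.1. Derivation of Algorithm 1

For $\zeta=(y,w)\in\mathbb B\times\mathbb B$, define
$$Q(x,a,b;\zeta)=\langle y,g+H(x+\rho w)\rangle+\tfrac a2(1-\|y\|^2)+\tfrac b2(1-\|w\|^2).$$
If $a,b\ge0$, then $\max_\zeta Q\ge m_H(g+Hx)$. Conversely, for each $x$ there is $(a^*,b^*)\in\mathcal C$ with
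$$\max_\zeta Q(x,a^*,b^*;\zeta)\le m_H(g+Hx)+\rho\delta,\qquad(a^*-\|g\|)^2+(b^*)^2\le2\|x\|^2+17\rho^2.\tag{3}$$

To prove this, let $v=g+Hx$ and $m=m_H(v)$. The S-lemma [16] states that a quadratic function which is nonpositive on $\mathbb B$ is at most $\nu(\|w\|^2-1)$ on $\mathbb R^d$, for some $\nu\ge0$. Hence
$$\|v+\rho Hw\|^2+\nu(1-\|w\|^2)\le m^2\quad\text{for all }w.$$
Large $w$ gives $\nu\ge\rho^2\|H\|^2$, and $w=0$ gives $\nu\le m^2-\|v\|^2\le2m\rho$.

Take $(a,b)=(m,\nu/m)$. Then $Q\le m$, because $\langle y,u\rangle-\frac m2\|y\|^2\le\|u\|^2/(2m)$. If $m=0$, take $(a,b)=(0,0)$ instead. Now set $(a^*,b^*)=(a+\rho\delta,b+\rho\delta)$. This pair lies in $\mathcal C$, since $\sqrt{(a+s)(b+s)}\ge\sqrt{ab}+s$ for $s\ge0$. Finally, $|a^*-\|g\||\le\|x\|+2\rho$ and $b^*\le3\rho$, which proves (3).

Each of $x$, $(a,b)$ and $\zeta$ is updated by the standard rule
$$z_t=\arg\min_{z\in Z}\Big\{k_t(z)+\frac{\|z-z_t'\|^2}{2\eta}\Big\},\qquad z_{t+1}'=z_t-\eta d_t,$$
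with the following choices.

| Variable | $Z$ | $k_t$ | $d_t$ | $\eta$ |
|---|---|---|---|---|
| $x$ | $\mathbb R^d$ | $\langle f,x\rangle+5\Vert x\Vert^2$ | $\lambda p_t$ | $1/(\tau n)$ |
| $(a,b)$ | $\mathcal C$ | $0$ | $\frac12(1-\Vert y_t\Vert^2,1-\Vert w_t\Vert^2)$ | $1/(\tau n)$ |
| $\zeta$ | $\mathbb B\times\mathbb B$ | $\frac{a_t}2\Vert y\Vert^2+\frac{b_t}2\Vert w\Vert^2-\langle y,g\rangle$ | $-(p_t',\rho p_t)$ | $\tau$ |

For $z\in Z$, optimality of $z_t$ and expansion of a square give
$$2\eta\langle\nabla k_t(z_t),z_t-z\rangle\le\|z-z_t'\|^2-\|z-z_t\|^2,$$
$$2\eta\langle d_t,z_t-z\rangle=\|z-z_t\|^2-\|z-z'_{t+1}\|^2+\eta^2\|d_t\|^2.$$
Summing over $t$,
$$\sum_t\langle\nabla k_t(z_t)+d_t,z_t-z\rangle\le\frac{\|z-z_1'\|^2}{2\eta}+\frac\eta2\sum_t\|d_t\|^2.\tag{4}$$

## B. Proofs

### B.1. Proof of Lemma 3.1

The function $h_\rho$ is the supremum of the 1-smooth functions $\langle y,\nabla L(\cdot+u)\rangle$ over $y\in\mathbb B$ and $u\in\rho\mathbb B$. Hence $\Phi+\|\cdot\|^2$ is convex.

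Optimality gives $4(\theta-\theta^+)\in\partial\Phi(\theta^+)$, which proves (a). Monotonicity of $\partial(\Phi+\|\cdot\|^2)$ shows that $\theta\mapsto\theta^+$ is 2-Lipschitz, so $S$ is 12-Lipschitz.

For (b), the function minimized in Definition 3.1 is 2-strongly convex. Its minimum is therefore at most $\Phi(\theta)-\|\theta^+-\theta\|^2$. By convexity, $x=t(\theta^+-\theta)$ satisfies $\Phi(\theta+x)\le\Phi(\theta)-t\|\theta^+-\theta\|^2$ for $t\in[0,1]$. Take $t=1/(2A)$.

For (c), $h_\rho$ is $\beta$-Lipschitz, so the subgradient in (a) is within $\lambda\beta$ of $\nabla F(\theta^+)$. The latter is within $S(\theta)/4$ of $\nabla F(\theta)$. ∎

### B.2. Proof of Lemma 4.1

Write $Q_t=Q(x_t,a_t,b_t;\cdot)$, $\bar Q=\frac1n\sum_t\mathbb EQ_t(\zeta_t)$ and $X=\frac1n\sum_t\mathbb E\|x_t\|^2$. The function $Q$ is affine in $(x,a,b)$. Add (4) for $x$ to $\lambda$ times (4) for $(a^*,b^*)$, take expectations, and use (3). This gives
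$$\mathbb E\langle f,\bar x\rangle+5X+\lambda\bar Q\le J(x)+\tfrac32\tau\|x\|^2+\frac1{\tau n}+9\lambda\rho^2+\lambda\rho\delta.\tag{5}$$

Since $(a_t+\rho\delta)(b_t+\rho\delta)\ge\rho^2\|H\|^2$, we have $\nabla^2Q_t\preceq\rho\delta I$. The squared diameter of $\mathbb B\times\mathbb B$ is 8, so
$$Q_t(\zeta)-Q_t(\zeta_t)\le\langle\nabla k_t(\zeta_t)+\mathbb E_td_t,\zeta_t-\zeta\rangle+4\rho\delta.$$
Here $k_t$ and $d_t$ are those of $\zeta$, and $\mathbb E_t$ conditions on everything before the queries of round $t$.

Put $V=\sum_t\mathbb E\|d_t\|^2\le n(2X+3\rho^2)$. The vectors $\mathbb E_td_t-d_t$ are martingale differences, so
$$\mathbb E\max_\zeta\sum_t\langle\mathbb E_td_t-d_t,\zeta_t-\zeta\rangle\le\sqrt{2V}\le\frac1\tau+\frac{\tau V}2.$$
Together with (4), this yields
$$\mathbb Em_H(g+H\bar x)\le\mathbb E\max_\zeta\frac1n\sum_tQ_t(\zeta)\le\bar Q+\frac2{\tau n}+2\tau X+3\rho^2+4\rho\delta.$$
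Multiply by $\lambda$, add (5), and use $(5-2\tau)X\ge(5-2\tau)\mathbb E\|\bar x\|^2$. ∎

### B.3. Proof of Lemma 4.2

We use the growth rate of the stochastic power iteration [17]. Let $\sigma$ be the largest eigenvalue of $H$, with unit eigenvector $v$. For an integer $k$, put
$$\eta=\frac1{20\sqrt k},\qquad P=(I+\eta\hat H_k)\cdots(I+\eta\hat H_1),\qquad\gamma=(1+\eta\sigma)^k.$$
Since $\mathbb E(I+\eta\hat H)^2\preceq(1+\eta\sigma)^2(1+2\eta^2)I$, every fixed $u$ satisfies $\mathbb E\|Pu\|^2\le1.01\gamma^2\|u\|^2$. Also $\mathbb EPv=\gamma v$. By Chebyshev's inequality, $\|P\|\ge\gamma/2$ with probability at least $0.96$.

Let $z\sim N(0,I)$ be independent of $P$. Projecting $z$ onto the top right singular vector of $P$ gives $\|Pz\|\ge\|P\|/10$ with probability at least $0.92$. Markov's inequality gives $\|Pz\|^2\le20d\gamma^2$ with probability at least $0.94$. So, with probability at least $0.8$,
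$$\Big|\frac{\log\|Pz\|}{\eta k}-\sigma\Big|\lesssim\frac{\log(2d)}{\sqrt k}.$$

Take the median of $M=\lceil C\log(2n)\rceil$ independent runs with $k=\lceil n/M\rceil$. By Hoeffding's inequality, it violates this bound with probability at most $1/n$. Repeat for $-H$, take the larger estimate, and clip it to $[0,1]$. ∎

### B.4. Proof of Proposition 4.3

Let $r=g+Hx^*$ and $s=10\|x^*\|$. By optimality there is $y\in\mathbb B$ with $r=\|r\|y$ and $Hy=-10x^*$. Hence $\|Hr\|=s\|r\|$, and for every $z$,
$$\|r+Hz\|\ge\langle y,r+Hz\rangle\ge\|r\|-s\|z\|.$$

Let $N(t)=\sqrt{t^2+\rho^2\|H\|^2}$, which is nondecreasing and 1-Lipschitz on $t\ge0$. Trying both signs of a top singular vector of $H$ shows that $m_H(v)\ge N(\|v\|)$ for all $v$. On the other hand,
$$m_H(r)^2\le N(\|r\|)^2+2\rho\|Hr\|\le\big(N(\|r\|)+\rho s\big)^2.$$
These facts combine to give
$$m_H(r+Hz)\ge m_H(r)-s(\rho+\|z\|).$$

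Put $\theta^*=\theta+x^*$. Applying (1) at $x^*$ and at $x^*+z$ gives
$$h_\rho(\theta^*+z)\ge h_\rho(\theta^*)-C\big(\|e\|+\|x^*\|^2+\rho^2+\|z\|^2\big).$$
Smoothness gives $L(\theta^*+z)\ge L(\theta^*)-\frac12\|\nabla L(\theta^*)\|^2-\|z\|^2$, where
$$\|\nabla L(\theta^*)\|\le\|r\|+\tfrac12\|x^*\|^2+\|e\|\le\|g\|+\|e\|.$$
Lemma 3.1(b) now gives the claim with $\lambda\rho^2$ as the last term. Lemma 3.1(c) gives it with $\lambda^2$. ∎

### B.5. Proof of Theorem 4.4(i)

The query count is $O(T+K^6)=O(T)$.

In the first phase, a step from $u$ with tracked gradient $g$ satisfies
$$L(u-\eta g)\le L(u)-\tfrac\eta2\big(\|\nabla L(u)\|^2+(1-\eta)\|g\|^2-\|g-\nabla L(u)\|^2\big).$$
Sum over the steps, and use (2) with $q\eta^2=1/4\le1-\eta$. This gives $\mathbb E\|\nabla L(\theta_0)\|^2\le2/(\eta T)+1/q\lesssim K^{-4}$. Hence $\mathbb E\|g_0\|^2\lesssim K^{-4}$.

In the second phase, let $J_k(x)=\|g_k+\nabla^2L(\theta_k)x\|+5\|x\|^2$, with minimizer $x_k^*$. Put $W_k=\mathbb E\|x_k\|^2+\mathbb E\|x_k^*\|^2$. Strong convexity and Lemma 4.1, applied conditionally on the past, give
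$$5\,\mathbb E\|x_k-x_k^*\|^2\le\mathbb E[J_k(x_k)-J_k(x_k^*)]\le2W_k/K+3K^{-4}.\tag{6}$$
Strong convexity also gives $J_k(x_k^*)\le\|g_k\|-5\|x_k^*\|^2$.

Let $\nu_k$ be the deviation of $D_n(\theta_k,x_k)$ from its conditional mean. Then $\mathbb E\|\nu_k\|^2\le\mathbb E\|x_k\|^2/n$, so $\mathbb E\|\nu_k\|\le\frac12\mathbb E\|x_k\|^2+\frac1{2n}$. Whether or not the step is accepted,
$$\|g_{k+1}\|\le\|\tilde g_k\|\le J_k(x_k)-\tfrac92\|x_k\|^2+\|\nu_k\|.$$
It follows that $\mathbb E\|g_{k+1}\|\le\mathbb E\|g_k\|-2W_k+4K^{-4}$, and therefore $\sum_kW_k\lesssim K^{-2}$. With (6), the random index $j$ satisfies
$$\mathbb E\|x_j^*\|^2\lesssim K^{-3},\qquad\mathbb E\|x_j-x_j^*\|^2\lesssim K^{-4}.$$

The acceptance rule depends on $\nu_k$, so we bound the error $e_j=g_j-\nabla L(\theta_j)$ pathwise, by $\|e_j\|\le\|e_0\|+\sum_k\|\nu_k\|$. By Cauchy–Schwarz,
$$\mathbb E\|e_j\|^2\le2K^{-6}+\frac{2K}n\sum_kW_k\lesssim K^{-6}.$$
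Finally, $\|g_j\|\le\|g_0\|$. Proposition 4.3 at $\theta_j+x_j^*$ and the Lipschitz continuity of $S$ give
$$\mathbb ES(\theta_j+x_j)^2\lesssim K^{-4}+\lambda K^{-3}+\min\{\lambda^2,\lambda\rho^2\}\le\mathcal R.\qquad∎$$

### B.6. Proof of Theorem 4.5(i)

If $\lambda<\rho^2$, SGD with step size $T^{-1/2}$ has $\mathbb E\|\nabla F\|^2\lesssim T^{-1/2}$ at a uniformly random iterate [8]. Lemma 3.1(c) then gives the claim.

Otherwise the query count is $O(Kn)=O(T)$, since $q\le K$. Let $M_k(x)=\langle f_k,x\rangle+\lambda m_{H_k}(g_k+H_kx)$, where $H_k=\nabla^2L(\theta_k)$. By (1),
$$|\Phi(\theta_k+x)-F(\theta_k)-M_k(x)|\le2\|x\|^2+\tfrac12\|f_k-\nabla F(\theta_k)\|^2+\lambda\|e_k\|+\lambda\rho^2.$$
Condition on $\theta_k$ and $g_k$, and apply Lemmas 4.1 and 4.2. For every $x$,
$$\mathbb E\big[\Phi(\theta_{k+1})+\|x_k\|^2\big]\le\Phi(\theta_k+x)+9\|x\|^2+2\lambda\|e_k\|+CU,$$
where $U=1/n+\lambda\rho^2+\lambda\log^3(2dn)/n$. By Lemma 3.1(b), the infimum over $x$ of the first two terms on the right is at most $\Phi(\theta_k)-S(\theta_k)^2/576$.

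Let $X=\frac1K\sum_k\mathbb E\|x_k\|^2$. By (2),
$$\frac{2\lambda}K\sum_k\mathbb E\|e_k\|\le\frac{2\lambda}{\sqrt{qn}}+2\lambda\sqrt{\frac{qX}n}\le\frac{2\lambda}{\sqrt{qn}}+X+\frac{\lambda^2q}n.$$
Average over $k$, using $\Phi(0)-\inf\Phi\le4$. The terms $X$ cancel, leaving
$$\mathbb ES(\hat\theta)^2\lesssim\frac1K+\frac\lambda{\sqrt{qn}}+\frac{\lambda^2q}n+U.$$
The parameters satisfy $n\ge\epsilon^{-2}$, $n\ge\lambda^2\epsilon^{-3}$, $n\le T$ and $\lambda/n\le T^{-3/5}$. So the right side is $O(\epsilon^2+\lambda\rho^2+T^{-3/5}\log^3(2dT))$. ∎

### B.7. Proof of Theorems 4.4(ii) and 4.5(ii)

Call $r$ a *lower bound* if every randomized algorithm with $T$ queries has $\mathbb ES(\hat\theta)^2\gtrsim r$ on some instance. It suffices to treat each term of the rates separately. Unused coordinates do not change $S$, and dimension $O(\sqrt T\log(2T))$ suffices for each construction below.

Theorem 4.4(ii) follows from Propositions B.1, B.2 and B.4. Here we use that $\lambda T^{-1/2}\le T^{-2/3}$ when $\lambda<T^{-1/2}$.

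Theorem 4.5(ii) follows from Propositions B.1, B.4 and B.5, once we cover the two ranges that Proposition B.5 excludes. If $\lambda<T^{-1/3}$, then $(\lambda^2/T)^{2/5}\le T^{-1/2}$. If $\lambda\ge T^{-1/3}$ and $\rho>\rho_*$, then $(\lambda^2/T)^{2/5}\le\lambda^2\lesssim\min\{\lambda^2,\lambda\rho^2\}$. ∎

The propositions use two elementary facts. First, for $F=L=\frac\mu2\|\theta-\theta_\circ\|^2$ we have $h_\rho=\mu(\|\theta-\theta_\circ\|+\rho)$. Distinguishing whether $\theta^+=\theta_\circ$ gives
$$S(\theta)\ge\min\{4\|\theta-\theta_\circ\|,\lambda\mu\}.\tag{7}$$
Second, a uniform unit vector $v\in\mathbb R^{k}$ and a fixed $w$ satisfy the spherical cap bound
$$\mathbb P(\langle v,w\rangle>\|w\|/10)\le e^{-k/200}.\tag{8}$$
Fix a smooth nondecreasing function $\psi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$.

**Proposition B.1.** *Allow $\nabla^2L$ to be $\kappa$-Lipschitz, where $1\le\kappa\le1/\lambda$. If $T\le e^{d/200}/4$, then $\min\{\lambda^2,\kappa\lambda\rho^2\}$ is a lower bound, even with $F=L$ and exact derivatives.*

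*Proof.* Since $\lambda\kappa\le1$, the function $\Phi+\|\cdot\|^2$ is still convex. Let $\mu=\frac12\min\{1,\rho\sqrt{\kappa/\lambda}\}$ and $s=c\lambda\mu\le c\rho$. Put $\Psi(t)=\int_0^t\psi(4u-1)\,du$, $L_0=\frac\mu2\|\theta\|^2$, and for a unit vector $v$,
$$L_v(\theta)=L_0(\theta)+\mu s\rho\,\Psi(\langle v,\theta\rangle/\rho)\big(1-\psi(\|\theta\|^2/\rho^2-4)\big).$$
The added term has second derivative at most $C\mu s/\rho\le Cc$ and third derivative at most $C\mu s/\rho^2\le Cc\kappa$. So $L_v$ is admissible for small $c$.

Let $\|\theta\|\le s/10$ and $\|u\|\le\rho$. Then $\nabla L_v(\theta+u)=\mu(\theta+u+s\Psi'v)$ with $\Psi'\in[0,1]$, so its norm is at most $\mu(\|\theta+sv\|+\rho)$. Equality holds at $u=\rho(\theta+sv)/\|\theta+sv\|$, because there $\langle v,\theta+u\rangle\ge\rho/2$.

On this ball, therefore, $\Phi=L_0+\lambda\mu(\|\theta+sv\|+\rho)$, whose gradient has norm at least $\lambda\mu/2$. Hence $S\ge s/5$ for $L_v$ whenever $\|\theta\|\le s/20$. By (7), $S\ge s/5$ for $L_0$ whenever $\|\theta\|>s/20$.

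The answers for $L_v$ and $L_0$ agree unless $\langle v,\theta\rangle>\|\theta\|/10$. For random $v$, (8) shows that the two runs coincide with probability at least $3/4$. So $S(\hat\theta)\ge s/5$ with probability at least $1/4$ on $L_0$ or on some $L_v$. ∎

**Proposition B.2.** *With $F=L$, $\min\{\lambda^2,\lambda T^{-1/2}\}$ is a lower bound.*

*Proof.* In dimension one, take $L=\frac\mu2(\theta\mp s)^2$ with $\mu^2=\frac12\min\{1,1/(\lambda\sqrt T)\}$ and $s=\lambda\mu$. Return the exact Hessian, and add the same $N(0,1)$ noise to both gradient estimates.

The two gradients differ by $2\mu s\le T^{-1/2}$ everywhere. The transcripts thus have Kullback–Leibler divergence at most $1/2$, and total variation at most $1/2$ by Pinsker's inequality. For one sign, the output is at distance at least $s$ from the minimizer with probability at least $1/4$. Now apply (7). ∎

**Chains.** The remaining instances have $N$ stages. Stage $i$ consists of one or two blocks of variables in $\mathbb R^{d_0}$, where $d_0=\lceil200\log(8N(T+1))\rceil$. It has a hidden unit vector $v_i$, drawn uniformly and independently. The stage is *active* at $\theta$ if $\langle v_i,w\rangle>\|w\|/10$ for one of its blocks $w$. Let $j(\theta)$ be the last active stage, or 0 if there is none.

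**Lemma B.3.** *Suppose each query draws $\xi\sim\mathrm{Bernoulli}(p)$, and its answer is a function of $\theta$, $\xi$, $j=j(\theta)$ and $v_1,\dots,v_{j+\xi}$. If $T\le N/(4p)$, then for some choice of the $v_i$, stage $N$ is inactive at the output with probability at least $1/2$.*

*Proof.* Fix the coins and the algorithm's seed, and regard the output as query $T+1$. Let $k_t$ count the successful coins before query $t$. Consider a modified run that replaces $j$ by the last active stage among the first $k_t$.

By induction, query $t$ of this run depends only on $v_1,\dots,v_{k_t}$. By (8), some query $t$ activates a stage beyond $k_t$ with probability at most $2N(T+1)e^{-d_0/200}\le1/4$. Otherwise the modified and true runs coincide. Finally, $\mathbb P(k_{T+1}\ge N)\le pT/N\le1/4$. ∎

Define $\omega(z)=\frac1{10}\sqrt{1+\|z\|^2}$ and $t_i(z)=\langle v_i,z\rangle-\omega(z)$. The function $t_i$ is concave and 1.1-Lipschitz, with bounded second and third derivatives. If stage $i$ is inactive, then $t_i<0$ at every positive multiple of each of its blocks. Set $t_0=+\infty$. Fix a smooth $\phi\ge0$ with $0\le\phi'\le1$, $\phi'=1$ on $[-1,1]$, and $\phi'=0$ outside $[-2,2]$.

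For $A\ge0$, we have
$$\|\nabla\omega(z)-A\nabla t_i(z)\|\ge\tfrac1{20}\qquad\text{if }A\ge1\text{ or }t_i(z)\le-1.\tag{9}$$
Indeed, the vector equals $\frac{A+1}{10}u-Av_i$ with $u=z/\sqrt{1+\|z\|^2}$. For $A\ge1$ its norm is at least $0.8$. If $t_i(z)\le-1$, then $\|z\|\ge9/11$, so $\|u\|\ge0.6$, while $\langle v_i,u\rangle\le0.1$. Thus $u$ is at distance at least $1/2$ from the ray $\mathbb R_+v_i$, which gives (9).

In the sums below, each block enters at most two summands. The operator norms of their second and third derivatives are therefore bounded independently of $N$ and $d_0$.

To *mask* a sum, the oracle multiplies the derivatives of summand $j(\theta)+1$, if there is one, by $\xi/p$. This is unbiased. It meets the hypothesis of Lemma B.3 provided each summand $i\ge2$ vanishes near all points where stage $i-1$ is inactive.

**Proposition B.4** (cf. [9, 10])**.** *$T^{-1/2}$ is a lower bound, and $T^{-2/3}$ is a lower bound with $F=L$.*

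*Proof.* Let
$$G(z)=\sum_{i=1}^N\omega(z_i)-\sum_{i=1}^N\psi(t_{i-1}(z_{i-1}))\,\phi(t_i(z_i)).$$
Suppose stage $N$ is inactive, and let $i$ be the first index with $t_i(z_i)<1$. Then $\nabla_{z_i}G=\nabla\omega-A\nabla t_i$ with $A\ge\phi'(t_i(z_i))$. By (9), $\|\nabla G\|\ge1/20$.

For $\epsilon\le D\le1/\epsilon$, take $F(\theta)=c\epsilon D\,G(\theta/D)$, $N=\lceil1/(\epsilon D)\rceil$ and $p=\epsilon^2$. Mask the second sum. For small $c$, the initial gap and the gradient variance are at most 1, and $\|\nabla^2F\|\le Cc\epsilon/D\le1$. If $4D\epsilon^3T\le1$, Lemma B.3 gives $\|\nabla F(\hat\theta)\|\ge c\epsilon/20$ with probability at least $1/2$.

For the first claim, take $L=0$ and $D=\epsilon=(4T)^{-1/4}$. For the second, take $L=F$, a large constant $D$, and $\epsilon=T^{-1/3}/D$. Then $\nabla^2L$ is 1-Lipschitz, $\mathbb E\|\hat H\|^2\le1$, and $\nabla L$ is $(c\epsilon/40)$-Lipschitz. In both cases Lemma 3.1(c) gives $S(\hat\theta)\gtrsim\epsilon$ with probability at least $1/2$. ∎

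**Proposition B.5.** *There is an absolute constant $\rho_*>0$ such that $(\lambda^2/T)^{2/5}$ is a lower bound whenever $\rho\le\rho_*$ and $\lambda\ge T^{-1/3}$.*

*Proof.* Stage $i$ has blocks $z_i$ and $x_i$. Informally, the penalty pulls $z_i$ a short distance along $v_i$, after which $F$ moves $x_i$ a long distance, which starts the next stage.

*Construction.* Let
$$\epsilon=c_1(\lambda^2/T)^{1/5},\quad\mu=\epsilon/\lambda\le c_1,\quad R=3/\epsilon,\quad N=\lceil1/\epsilon\rceil,\quad p=C_1(\mu\epsilon)^2.$$
Write $a_i=t_i(z_i/\epsilon)$ and $b_i=t_i(x_i/\epsilon)$, with $b_0=+\infty$. Let $r(b)=\int_0^b\psi(u)(1-\psi(u-R-1))\,du$. Define
$$F=c\epsilon^2\sum_{i=1}^N\big[\omega(x_i/\epsilon)-r(b_i)-\psi(b_{i-1}-R)\psi(a_i)\phi(b_i)\big],$$
$$L=\frac\mu2\|z\|^2-4\mu\epsilon\sum_{i=1}^N\psi(t_{i-1}(x_{i-1})-1)\,\phi(t_i(z_i)).$$
Return $\nabla F$ exactly and mask the sum in $L$. The terms of summand $i$ of $F$ that involve hidden vectors vanish near points where stage $i$ is inactive. So the oracle meets the hypothesis of Lemma B.3.

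We have $0\le r\le R+2$, and the summands of $L$, with their prefactor, have derivatives of size $O(\mu\epsilon)$. Hence Assumption 3.1 holds if we choose $c$ small, $C_1$ large, and then $c_1$ small. Also $pT=C_1c_1^5/\epsilon\le N/4$.

It remains to show that $S(\theta)\ge c\epsilon/40$ when stage $N$ is inactive. Suppose not. Write $\theta^+=(z,x)$ and evaluate $a_i,b_i$ there. Then $b_N<1$.

*Position of $x$.* The map $\nabla L-\mu(z,0)$ is $C\mu\epsilon$-Lipschitz, so $\lambda h_\rho$ is $C\epsilon^2$-Lipschitz in $x$. By Lemma 3.1(a), $\|\nabla_xF(\theta^+)\|\le S(\theta)+C\epsilon^2<c\epsilon/20$ for small $c_1$. Moreover,
$$\nabla_{x_i}F=c\epsilon(\nabla\omega-A_i\nabla t_i)(x_i/\epsilon),\qquad A_i\ge r'(b_i)+\psi(b_{i-1}-R)\psi(a_i)\phi'(b_i).$$
By (9), every $i$ has $A_i<1$ and $b_i>-1$. Since $r'=1$ on $[1,R+1]$, each $b_i$ lies in $(-1,1)$ or exceeds $R+1$.

Call stage $i$ *open* if $b_{i-1}>R+1$. The first stage $k$ with $b_k<1$ is open, and $A_k<1$ forces $a_k<1$.

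*Local form of $L$.* We have $|t_i(w)-\epsilon t_i(w/\epsilon)|\le0.1$ for all $w$. So each $t_i(x_i)$ is at most $0.2$ or at least $2.9$. Within distance $1/2$ of $\theta^+$, the $\psi$ factors in $L$ therefore equal 1 for open stages and 0 for the others. In that ball,
$$\nabla L(z',x')=\mu\big(z'-Z(z'),\,0\big),$$
where $Z_i(z')=4\epsilon\phi'(t_i(z_i'))\nabla t_i(z_i')$ for open stages and $Z_i=0$ otherwise. The map $Z$ is $C\epsilon$-Lipschitz.

Put $\bar z=Z(z)$, so that $\|\bar z_i\|\le4.4\epsilon$. If stage $i$ is open and $|a_i|\le7$, then $|t_i(z_i)|\le1$. In that case $\bar z_i=4\epsilon\nabla t_i(z_i)$, and
$$t_i(\bar z_i/\epsilon)\ge3.6-\tfrac1{10}\sqrt{1+4.4^2}\ge3.\tag{10}$$
It follows that $\|z_k-\bar z_k\|\ge\epsilon$. If $a_k\ge-7$, this comes from (10) and $a_k<1$. If $a_k<-7$, it holds because $\|z_k\|\ge6\epsilon$.

*A descent step.* Move $z$ a distance $\ell=\epsilon/4$ toward $\bar z$. For an open stage, $\psi(a_i)$ does not decrease. This is immediate if $a_i\le0$ or $a_i\ge2$, and otherwise it follows from (10) and concavity of $t_i$. Hence $F$ does not increase.

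At both endpoints $z'$ of the move,
$$\big|h_\rho(z',x)-\mu(\|z'-\bar z\|+\rho)\big|\le C\mu\epsilon(\rho+\ell).$$
For small $\rho_*$ and $c_1$, the move therefore lowers $\Phi$ by at least $\epsilon\ell-2C\epsilon^2(\rho+\ell)\ge\frac34\epsilon\ell$. Lemma 3.1(a) gives $S(\theta)\ell+\ell^2\ge\frac34\epsilon\ell$. So $S(\theta)\ge\epsilon/2$, a contradiction. ∎
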